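# How Many Features Do Successor Features Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Successor features summarize a reward function by a few linear measurements, then play a pretrained policy. Ollivier (2025) found the best features in the limit of infinite Kullback–Leibler regularization, where policies barely move from a reference policy. We work at a fixed temperature $T$, where policies may visit entirely different states, and we ask for small regret on *every* bounded reward.

The answer is governed by the number $N(T)$ of *singular values* of the inverse Laplacian $\Delta^{-1}$ that exceed $T$. In every finite environment, reversible or not, about $N(cT)^{1+\eta}$ features suffice, for any $\eta>0$. The constants do not depend on the horizon or on the numbers of states and actions. Conversely, in undiscounted deterministic environments where the agent can turn around and retrace its path, every continuous task encoder, linear or not, needs about $N(CT)/2$ dimensions.

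Explicit features of forward-backward type reach this count up to a logarithmic factor in the temperature. Laplacian eigenfunctions do not. Neither do the features that are optimal at infinite temperature: exponentially more of them can be needed.

## 1 Introduction and Related Work

A zero-shot reinforcement learning agent is trained without rewards. When a reward $r$ is revealed, it computes a short code $z$ and applies a policy $\pi_z$ prepared in advance. In successor features (SFs) [BDM+17, BBQ+19] and forward-backward (FB) representations [TO21, TRO23], the code is $z=\mathbb E[r\varphi]$ for some base features $\varphi$. Rewards in the span of $\varphi$ are solved exactly. The difficulty is to say anything about the other rewards.

Three spectral choices of $\varphi$ have been put forward, all built from the Laplacian $\Delta$ of a reference policy $\pi_0$:

- Laplacian eigenfunctions, which diagonalize $\Delta+\Delta^*$ [MM07, WTN19];
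- FB features, which come from a low-rank factorization of $\Delta^{-1}$;
- the eigenfunctions of the *advantage kernel* [Oll25a], which diagonalize $\Delta^{-1}+(\Delta^{-1})^*$ in the undiscounted deterministic case.

Ollivier [Oll25a] proved that the third choice is best on average, for three reward priors, at first order in $1/T$. He pointed out that the three choices differ in kinematic environments, which are not reversible Markov chains. He left open what happens at a fixed temperature, and noted that the analysis is restricted to linear codes. We address both points, under a worst-case criterion.

**Overview of results.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Delta^{-1}$. Rewards are bounded by $1$, and regret is measured per time step against the best regularized policy. Fix a target regret $\varepsilon$.

- In every environment, $2d$ explicit features of FB type suffice when $T\gtrsim\sigma_d\log d$ (Theorem 3).
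- The logarithm can be removed. For any $\eta>0$, $O(d^{1+\eta})$ features suffice when $T\gtrsim\sigma_d$. Moreover, $O(d\log d)$ features suffice when $T\gtrsim\sigma_d(\log\log d)^2$ (Theorem 4). This rests on an $L^1$ approximation theorem for Markov chains (Theorem 5).
- In *steerable* environments, which include mazes and kinematic systems with a U-turn, every continuous code of dimension $d$ has regret at least $1/4$ when $T\lesssim\sigma_{2d+2}$ (Theorem 8). So zero-shot control takes roughly one feature per mode that is slower than the temperature (Corollary 9).
- A single kinematic example separates the three spectral choices, and only the FB type is near-optimal on it (Proposition 10).

**Comparison with earlier work.** The zero-shot loss can be optimized by gradient methods for several priors [Oll25b], but this does not bound the number of features needed. Tang et al. [TMP+26] obtain minimax-optimal low-rank approximations of the delayed part of the reference policy's advantage functions. Like one-step FB [ZJE26], this gives policy improvement rather than near-optimal control. Chandrasekar and Machado [CM26] bound the value error of Laplacian features in terms of the smoothness of the reward and the horizon. Our bounds involve neither. Dubail et al. [DSP25] show that shifting the successor measure in time improves its low-rank approximation, and our use of a power of the successor matrix is in the same spirit.

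Several ideas come from outside reinforcement learning. The case with no features corresponds to transportation-information inequalities [GLWY09], and $\sigma_1$ is Chatterjee's relaxation time for non-reversible chains [Cha23]. Lemma 12 is a change of measure in the style of [DV75]. The proof of Theorem 5 borrows the normalized spectral embedding of [LOT14], the removal of small non-expanding sets from [ABS10], and the link between small-set expansion and hypercontractivity from [BBH+12]. The decomposition in [ABS10] has bounds depending on the number of states, whereas ours depend only on $d$. The lower bound uses the Borsuk–Ulam method of [DHM89] and the eigenvector policies of [Tod06].

**Limitations and perspectives.** We do not know whether $O(d)$ features suffice when $T\gtrsim\sigma_d$. The features of Theorem 3 are computed by linear algebra, but Theorem 4 is an existence result. We count features only: the policies $\pi_z$ are assumed to be trained to near-optimality, and sample complexity is not discussed. The lower bound is for undiscounted deterministic environments. It needs some assumption of this kind, since slow modes that no action can influence require no features. Constants have not been optimized.

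## 2 Preliminaries: Notation, Relaxation Times, Regret

**Environment and regularized return.** Consider a Markov decision process with finite state and action spaces $S$ and $A$, transitions $\Pr(s'|s,a)$, and discount factor $0<\gamma\le1$. The reference policy $\pi_0$ induces an irreducible chain on $S$, with stationary distribution $\rho$. We also write $\rho$ for the distribution $\rho(s)\pi_0(a|s)$ on state-actions. Norms, inner products and adjoints refer to $L^2(\rho)$ unless stated otherwise.

For a policy $\pi$, let $\mu_\pi$ be its normalized discounted occupation measure when $s_0\sim\rho$. For $\gamma=1$ we take the Cesàro limit. Set
$$
\kappa(\pi):=\mathbb E_{s\sim\mu_\pi}\mathrm{KL}(\pi(s)\,\|\,\pi_0(s)),\qquad G_r^\pi:=\mathbb E_{\mu_\pi}[r]-T\kappa(\pi),\qquad G_r^\star:=\sup_\pi G_r^\pi .
$$
For $\gamma<1$, $G^\pi_r$ is $1-\gamma$ times the regularized return of [Oll25a].

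**Laplacian and relaxation times.** We treat discounting as a restart, and define
$$
P_\pi(s,s'):=\gamma\sum_a\pi(a|s)\Pr(s'|s,a)+(1-\gamma)\rho(s'),\qquad P:=P_{\pi_0},\qquad \Delta:=\mathrm{Id}-P .
$$
The state marginal of $\mu_\pi$ is stationary for $P_\pi$. By data processing,
$$
\kappa_S(\pi):=\mathbb E_{s\sim\mu_\pi}\mathrm{KL}(P_\pi(s,\cdot)\,\|\,P(s,\cdot))\le\kappa(\pi).
$$

On functions of mean zero, $\Delta$ is the usual discounted Laplacian on states, and it is invertible. The *relaxation times* $\sigma_1\ge\dots\ge\sigma_{\#S-1}\ge\frac12$ are the singular values of its inverse. We put $\sigma_k:=\frac12$ for $k\ge\#S$, and
$$
N(T):=\#\{k:\sigma_k\ge T\}.
$$

**Definition 1 (Regret of a zero-shot method).** A *zero-shot method of dimension $d$* consists of an encoder $\Phi\colon[-1,1]^{S\times A}\to\mathbb R^d$ and a family of policies $(\pi_z)$. Its *regret* is
$$
\sup_{|r|\le1}\big(G_r^\star-G_r^{\pi_{\Phi(r)}}\big).
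$$
The method *uses the features* $\varphi\colon S\times A\to\mathbb R^d$ if $\Phi(r)=\mathbb E_\rho[r\varphi]$.

All the features we construct depend only on the state. We write $\mathrm{clip}$ for the projection of $\mathbb R$ onto $[-1,1]$.

## 3 Forward-Backward Features Work for Every Reward

We factorize a power of the successor matrix of $\pi_0$, at a horizon matched to the number of features.

**Definition 2 (Weighted FB features).** Given $d\ge1$ and $0<\varepsilon<1$, set
$$
\tau:=e^2\sigma_d,\qquad m:=\big\lceil\ln(100\sqrt d/\varepsilon^3)\big\rceil,\qquad \zeta:=\varepsilon^2/16,\qquad R:=(\mathrm{Id}+\tau\Delta)^{-1},\qquad Q:=R^m .
$$
Thus $R$ is the normalized successor matrix of $P$ with discount $\tau/(1+\tau)$. Let $B_1,\dots,B_{2d}$ be the leading orthonormal right singular functions of $Q$ (all of them if $\#S<2d$), and let $F_i:=QB_i$. Define
$$
w_0:=\Big(\sum_iF_i^2\Big)^{1/2},\qquad w:=\sum_{j\ge0}(1-\zeta)^jQ^jw_0 .
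$$
The features are $\varphi_i:=wB_i$. The policy $\pi_z$ is any policy whose regularized return is within $\varepsilon$ of optimal for the reward
$$
\hat r_z:=\mathrm{clip}\Big((1-\zeta)\sum_iz_iF_i/w\Big).
$$

Since $B_1=F_1=\pm1$, we have $w\ge w_0\ge1$.

**Theorem 3 (Regret of weighted FB features).** *In every environment, for every $\gamma\le1$ and $T>0$, the method of Definition 2 has regret at most*
$$
80\sqrt{m\,\sigma_d/T}+3\varepsilon .
$$

The small parameter is $\sigma_d/T$, while $\sigma_1/T$ may be huge. So the optimal policies can concentrate on regions that $\pi_0$ almost never visits.

The reward $\hat r_z$ need not be close to $r$. The point is that no policy of moderate cost can exploit the difference. This explains why low frequencies suffice even for rough rewards.

## 4 Localized Features Remove the Logarithm

Theorem 3 loses a factor $m\approx\log d$ in the temperature. This matters in high dimension, where $N(T/\log d)$ can be far larger than $N(T)$. Below, $C_\varepsilon$ denotes a constant that depends only on $\varepsilon$ and is polynomial in $1/\varepsilon$.

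**Theorem 4 (Almost one feature per slow mode).** *Let $d,L\ge1$ be integers and $0<\varepsilon<1$. In every environment and for every $\gamma\le1$, there is a set of at most*
$$
C_\varepsilon\,d^{\,1+2^{-L}}\ln(2d)
$$
*features with which regret at most $\varepsilon$ is achievable at every temperature $T\ge C_\varepsilon L^2\sigma_d$.*

A constant $L$ gives $O(d^{1+\eta})$ features at a constant multiple of $\sigma_d$. Taking $L\approx\log_2\log d$ gives $O(d\log d)$ features.

The starting point is that for a policy of low cost, the *square root* of the density $\mu_\pi/\rho$ is close to the span of $d$ slow modes. Squaring gives $d^2$ features. The next theorem brings this down to almost $d$.

**Theorem 5 (Squares of slow functions).** *Let $H$ be a Markov operator on a finite probability space $(S,\rho)$. Assume that $H$ is self-adjoint and positive semidefinite, with at most $d$ eigenvalues above $1/2$. Let $\mathcal E(f):=\langle f,(\mathrm{Id}-H)f\rangle$.*

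*For every integer $L\ge1$ and $0<\varepsilon<1$, there is a space $W$ of dimension at most $C_\varepsilon d^{1+2^{-L}}\ln(2d)$ such that*
$$
\|f\|=1,\quad \mathcal E(f)\le\frac1{C_\varepsilon L^2}\qquad\Longrightarrow\qquad \operatorname{dist}_{L^1(\rho)}(f^2,W)\le\varepsilon .
$$

The proof cuts $S$ into cells in which all small sets expand. Within such a cell, products of slow functions are slow and far from linearly dependent. There are only $d$ slow modes overall, so few such products can exist, and we take them as features.

Both upper bounds use the regularization only to control $\kappa_S$. Noise in the environment can play the same role.

**Corollary 6 (Unregularized control in noisy environments).** *Assume that*
$$
\mathrm{KL}\Big(\Pr(\cdot|s,a)\,\Big\|\,\sum_b\pi_0(b|s)\Pr(\cdot|s,b)\Big)\le\kappa_0\quad\text{for all }s,a.
$$
*Then, for rewards depending only on the state, Theorems 3 and 4 bound the unregularized regret, with $3/\kappa_0$ in place of $T$.*

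## 5 No Encoder Does Much Better in Steerable Environments

In this section $\gamma=1$.

**Definition 7 (Steerable environments).** A deterministic environment is *steerable with cost $\ell\ge0$* if one of the following holds.

- **(M)** There is a $\rho$-preserving involution $s\mapsto\bar s$ such that $\rho(s)P(s,s')=\rho(s')P(\bar s',\bar s)$ for all $s,s'$. Moreover, for each $s$ there is an integer $0\le j\le\ell$ with $P^j(s,\bar s)\ge e^{-\ell}$.
- **(D)** For all $s,s'$ there is an integer $0\le j\le\ell$ with $P^j(s,s')\ge e^{-\ell}$.

Condition (M) is reversibility in the sense of mechanics. The state $\bar s$ is $s$ with its velocity reversed, and $\ell$ is the cost of a U-turn. Reversible chains, such as the random walk in a maze, satisfy (M) with $\bar s=s$ and $\ell=0$. Condition (D) covers arbitrary deterministic dynamics with a small diameter or with resets.

**Theorem 8 (Lower bound for continuous encoders).** *Assume that the environment is steerable with cost $\ell$, that $T\ge1$, and that*
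$$
\sigma_{2d+2}\ge14000\,(\ell+1)\,T .
$$
*Then every zero-shot method of dimension $d$ with a continuous encoder has regret at least $1/4$.*

No regularity is required of $z\mapsto\pi_z$. Combining Theorems 4 and 8 gives our main conclusion.

**Corollary 9 (The dimension of zero-shot control).** *Fix $0<\varepsilon<1/4$ and $\eta>0$. In a steerable environment with $T\ge1$, let $d^\star$ be the least dimension at which regret $\varepsilon$ is achievable, either with linear encoders or with continuous ones. Then*
$$
\frac{N\big(14000(\ell+1)T\big)-1}2\;\le\;d^\star\;\le\;C\,\big(1+N(T/C)\big)^{1+\eta},
$$
*where $C$ depends only on $\varepsilon$ and $\eta$. The upper bound holds in every environment.*

We now compare the three spectral choices on a *running track*. States are pairs $(x,v)\in\mathbb Z/n\mathbb Z\times\{\pm1\}$. The actions *walk*, *run* and *turn* lead to $(x+v,v)$, $(x+2v,v)$ and $(x,-v)$. The reference policy chooses them with probabilities $\frac{1-p}2$, $\frac{1-p}2$ and $p$. For $p\le1/e$, condition (M) holds with $\ell=\ln(1/p)$.

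**Proposition 10 (Separation of the three spectral choices).** *On the running track, the following hold for large $n$.*

1. *Let $p=n^{-3}$ and $T=n/(200\ln n)$. Every method using the top $n$ eigenfunctions of the advantage kernel has regret at least $1/4$. For each fixed $\varepsilon$, $O(\log n\log\log n)$ weighted FB features give regret at most $\varepsilon$.*
2. *Let $p=n^{-3/2}$ and $T=n^{5/4}$. Every method using the first $\lfloor n^{1/4}/3\rfloor$ eigenfunctions of $\Delta+\Delta^*$, or any functions of them, has regret at least $1-o(1)$. Four weighted FB features give regret $o(1)$.*

Part 1 does not contradict [Oll25a], which averages over a prior and lets $T\to\infty$ in a fixed environment. The advantage kernel weights a rare action by its probability $p$. At a fixed temperature, taking that action costs only $T\ln(1/p)$.

## 6 Proofs

### 6.1 Two lemmas and the explicit features

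**Lemma 11 (From evaluation to control).** *Let $\varphi$ be state features and $z(r):=\mathbb E_\rho[r\varphi]$. Let $\hat r_z\in[-1,1]^S$ satisfy*
$$
\big|\mathbb E_{\mu_\pi}[r-\hat r_{z(r)}]\big|\le\varepsilon'
$$
*for all $r\in[-1,1]^S$ and all $\pi$ with $\kappa_S(\pi)\le3/T$. If each $\pi_z$ is $\varepsilon$-optimal for $\hat r_z$, with $\varepsilon\le1$, then the regret is at most $2\varepsilon'+2\sqrt{6/T}+\varepsilon$.*

*Proof.* For any reward bounded by $1$, we have $G^{\pi_0}\ge-1$ and $G^\pi\le1-T\kappa(\pi)$. So every policy within $1$ of optimal has $\kappa(\pi)\le3/T$.

Given $r\in[-1,1]^{S\times A}$, set $\bar r(s):=\mathbb E_{a\sim\pi_0(s)}r(s,a)$, so that $z(r)=z(\bar r)$. By the Pinsker and Jensen inequalities, $|\mathbb E_{\mu_\pi}[r-\bar r]|\le\sqrt{2\kappa(\pi)}$. Hence, when $\kappa(\pi)\le3/T$, the returns of $\pi$ for $r$ and for $\hat r_{z(r)}$ differ by at most $\varepsilon'+\sqrt{6/T}$. Apply this to $\pi_{z(r)}$ and to near-optimal policies for $r$. ∎

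**Lemma 12 (Cheap policies have slow densities).** *Let $Q=\sum_jp_jP^j$, where $(p_j)$ is a probability distribution on $\mathbb N$ with mean $t$. Let $\pi$ be a policy, $\mu$ the state marginal of $\mu_\pi$, $\kappa:=\kappa_S(\pi)$ and $f:=\sqrt{\mu/\rho}$.*

1. *We have $\langle f,Qf\rangle\ge e^{-t\kappa}$.*
2. *Let $0\le\zeta\le1/2$ and $w>0$ satisfy $(1-\zeta)Qw\le w$. Put $Q^wr:=(1-\zeta)Q(wr)/w$. Then, for $|r|\le1$,*
$$
|\mathbb E_\mu[r-Q^wr]|\le\sqrt{2t\kappa+4\zeta}.
$$

*Proof.* Let $Q':=\sum_jp_jP_\pi^j$. Draw $(s,s')$ with law $\mu(s)Q'(s,s')$, so that both $s$ and $s'$ have law $\mu$.

The laws of $j$-step paths started from $\mu$ under $P_\pi$ and under $P$ have divergence $j\kappa$. By data processing and convexity, $\mathbb E\ln\frac{Q'(s,s')}{Q(s,s')}\le t\kappa$. Since $s$ and $s'$ have the same law, every $h$ that is positive on the support of $\mu$ satisfies
$$
\mathbb E\ln\frac{Q'(s,s')\,h(s)}{Q(s,s')\,h(s')}\le t\kappa. \tag{1}
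$$

Take $h=f$. Jensen's inequality gives part 1:
$$
\langle f,Qf\rangle\ge\mathbb E\frac{Q(s,s')f(s')}{Q'(s,s')f(s)}\ge e^{-t\kappa}.
$$

For part 2, the kernel $Q^w$ is sub-Markov. Send its missing mass to an extra state with reward $0$. By (1) with $h=w$, the divergence of $\mu(s)Q'(s,s')$ from $\mu(s)Q^w(s,s')$ is at most $t\kappa-\ln(1-\zeta)\le t\kappa+2\zeta$. Apply Pinsker's inequality to the function $r(s')$. ∎

**Proof of Theorem 3.** Write $s_i(\cdot)$ for singular values. The operator $R$ is a geometric mixture of powers of $P$ with mean $\tau$, so $\|R\|\le1$.

Since $\langle g,\Delta g\rangle\ge0$, we have $\|(\mathrm{Id}+\tau\Delta)g\|\ge\tau\|\Delta g\|$. This is at least $e^2\|g\|$ on a subspace of codimension at most $d$. Hence
$$
s_{d+1}(R)\le e^{-2}. \tag{2}
$$
Horn's inequality [Hor50] states that $\prod_{i\le k}s_i(XY)\le\prod_{i\le k}s_i(X)s_i(Y)$. It gives $s_{2d+1}(Q)^{2d+1}\le e^{-2m(d+1)}$. So the truncation $Kg:=\sum_iF_i\langle B_i,g\rangle$ satisfies $\|Q-K\|\le e^{-m}$.

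By construction,
$$
|Kg|\le\|g\|\,w\ \text{ pointwise},\qquad(1-\zeta)Qw\le w,\qquad\|w\|\le\sqrt{2d}/\zeta .
$$

Fix a policy and use the notation of Lemma 12, with $t=m\tau$. Part 1 gives $\|f-Qf\|^2\le2-2\langle f,Qf\rangle\le2t\kappa$. On the set $Z:=\{f>2w\}$ we have $f\le2(f-Kf)$. Therefore
$$
\mu(Z)\le\sqrt{\mu(Z)}\le2\|f-Kf\|\le2\sqrt{2t\kappa}+2e^{-m}.
$$

Let $r\in[-1,1]^S$ have code $z$. Then $\hat r_z=\mathrm{clip}((1-\zeta)K(wr)/w)$. Since $|Q^wr|\le1$,
$$
|\hat r_z-Q^wr|\le\min\big(2,\ |(Q-K)(wr)|/w\big).
$$
Outside $Z$ we have $f^2/w\le2f$. By Cauchy–Schwarz,
$$
\mathbb E_\mu|\hat r_z-Q^wr|\le2\mu(Z)+2e^{-m}\|w\|\le4\sqrt{2t\kappa}+\frac{50\sqrt d}{\varepsilon^2}e^{-m}\le4\sqrt{2t\kappa}+\frac\varepsilon2 .
$$
Adding part 2 of Lemma 12 gives $|\mathbb E_\mu[r-\hat r_z]|\le5\sqrt{2t\kappa}+\varepsilon$.

As $t\ge1$, Lemma 11 bounds the regret by $12\sqrt{6t/T}+3\varepsilon$. Finally, $t=e^2m\sigma_d$ and $12e\sqrt6<80$. ∎

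### 6.2 Localization

**Lemma 13 (Expansion of small sets bounds moments).** *Consider a finite reversible chain with stationary law $\nu$, Laplacian $\mathcal L$ and Dirichlet form $\mathcal D$. Let $\xi\ge1$ and $\beta>0$. Assume that the stationary flow out of every set $B$ with $\nu(B)\le1/\xi$ is at least $\beta\nu(B)$.*

*Then every $\psi$ in the span of the eigenfunctions of $\mathcal L$ with eigenvalue at most $\beta^2/16$ satisfies*
$$
\mathbb E_\nu\psi^8\le2(3\xi)^4(\mathbb E_\nu\psi^2)^4 .
$$

*Proof.* Norms here refer to $\nu$. Let $h$ be supported on a set of measure at most $1/\xi$. Apply the hypothesis to the level sets of $h^2$, then use Cauchy–Schwarz. For a stationary transition $(x,y)$, this gives
$$
\beta\|h\|_2^2\le\tfrac12\mathbb E|h(x)^2-h(y)^2|\le\sqrt{2\mathcal D(h)}\,\|h\|_2 .
$$
For general $h$, apply this to $(|h|-c)_+$ with $c=\xi\|h\|_1$. Since $h^2\le(|h|-c)_+^2+2c|h|$, we get
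$$
2\mathcal D(h)\ge\beta^2\big(\|h\|_2^2-2\xi\|h\|_1^2\big).
$$
The semigroup $e^{-t\mathcal L}$ contracts $L^1$, so Grönwall's lemma yields
$$
\|e^{-t\mathcal L}h\|_2^2\le e^{-\beta^2t}\|h\|_2^2+2\xi\|h\|_1^2 .
$$

Normalize $\|\psi\|_2=1$. Let $y>0$ be such that $b:=\nu(|\psi|>y)>0$. Take $h=\mathrm{sign}(\psi)\mathbb 1_{|\psi|>y}$, and choose $t$ with $e^{-\beta^2t}=b$. Then
$$
yb\le\langle e^{t\mathcal L}\psi,e^{-t\mathcal L}h\rangle\le b^{-1/16}\,b\sqrt{3\xi}.
$$
Thus $b\le(\sqrt{3\xi}/y)^{16}$. Integrating this tail gives the claim. ∎

A *block space* is a direct sum $U=\bigoplus_\Omega U_\Omega$, where the cells $\Omega\subset S$ are disjoint and the functions in $U_\Omega$ vanish outside $\Omega$. Its *cost* is $\sum_\Omega(\dim U_\Omega)^2$. The squares of the elements of $U$ span a space whose dimension is at most this cost.

We write $\Pi_U$ for the orthogonal projector onto $U$. Operators act on vector-valued functions componentwise. Squared norms and energies are summed over components.

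**Lemma 14 (Localization).** *Let $H$, $d$ and $L$ be as in Theorem 5. Let $0<\alpha\le1/2$ and $\delta:=\alpha^3/L^2$. Let $Y$ be a vector-valued function with $\|Y\|=1$ and $\mathcal E(Y)\le\delta$.*

*Then there is a block space $U$ of cost at most $5\alpha^{-2}d^{1+2^{-L}}$ such that $\|Y-\Pi_UY\|^2\le C_0\alpha^{1/4}$, where $C_0\ge1$ is an absolute constant.*

*Proof.* All implied constants are absolute. Let $\Pi$ be the spectral projector of $H$ for the eigenvalues above $1/2$. Then
$$
\|(\mathrm{Id}-\Pi)h\|^2\le2\mathcal E(h). \tag{3}
$$
Put $\Pi_\Omega:=\mathbb 1_\Omega\Pi\mathbb 1_\Omega$ and $d_\Omega:=\operatorname{Tr}\Pi_\Omega$. Over disjoint cells, the numbers $d_\Omega$ sum to at most $d$.

*Reweighting.* Write $Y=gv$ with $g=|Y|$ and $|v|=1$. Define the probability measure $\mu:=g^2\rho$ and the symmetric weights
$$
q(x,y):=\rho(x)H(x,y)\min(g(x),g(y))^2 .
$$
They satisfy $\sum_yq(x,y)\le\mu(x)$. The identity $|Y(x)-Y(y)|^2=(g(x)-g(y))^2+g(x)g(y)|v(x)-v(y)|^2$ gives
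$$
\mathcal E(g)+\tfrac12\sum_{x,y}q(x,y)|v(x)-v(y)|^2\le\delta. \tag{4}
$$

*The partition.* Define the *size* of a set by $n_\Omega:=\mu(\Omega)d/\alpha$, and put $n_0:=(d/\alpha)^{2^{-L}}$. The *level* of $\Omega$ is the least integer $j\ge0$ with $n_\Omega^{(3/4)^j}\le n_0$. It is monotone under inclusion, and at most $3L$.

Let $\beta:=\alpha/L$. Choose a partition of $\{g>0\}$ that minimizes
$$
\mathrm{cut}+2\beta\sum_\Omega\mu(\Omega)\,\mathrm{level}(\Omega),\qquad\text{where}\quad\mathrm{cut}:=\sum_\Omega q(\Omega,\Omega^c).
$$
Comparison with the trivial partition gives $\mathrm{cut}\le6\alpha$.

Let $\Omega$ be a cell of positive level, and let $B\subset\Omega$ satisfy $n_B\le n_\Omega^{3/4}$. Then $B$ has a smaller level than $\Omega$. Splitting $B$ off would raise the first term by $2q(B,\Omega\setminus B)$ and lower the second by at least $2\beta\mu(B)$. By minimality,
$$
q(B,\Omega\setminus B)\ge\beta\mu(B)\quad\text{whenever }B\subset\Omega\text{ and }\mu(B)\le n_\Omega^{-1/4}\mu(\Omega). \tag{5}
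$$

*Energy of the pieces.* For each cell, let $\chi_\Omega$ be a $4$-Lipschitz map between Euclidean unit balls. Then
$$
\sum_\Omega\mathcal E\big(g\mathbb 1_\Omega\,\chi_\Omega(v)\big)\le32\delta+2\,\mathrm{cut}=O(\alpha). \tag{6}
$$
To see this, let $X$ be the concatenation of the functions $\mathbb 1_\Omega\chi_\Omega(v)$. Since $|X|\le1$,
$$
|gX(x)-gX(y)|\le|g(x)-g(y)|+\min(g(x),g(y))\,|X(x)-X(y)| .
$$
Here $|X(x)-X(y)|^2$ is at most $16|v(x)-v(y)|^2$ within a cell, and at most $2$ across cells. Square, sum and use (4).

We now choose $U_\Omega$ for three kinds of cells.

*Cells with $d_\Omega>n_\Omega$.* Take $U_\Omega=0$. The total squared error on these cells is $\sum\mu(\Omega)\le\sum\alpha d_\Omega/d\le\alpha$.

*Other cells of level $0$.* Let $U_\Omega$ be spanned by the eigenfunctions of $\Pi_\Omega$ with eigenvalue at least $1/2$. Its dimension is at most $2d_\Omega\le2n_0$, so these cells cost at most $4n_0d$ in total. For $h$ supported on $\Omega$, (3) gives
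$$
\|h-\Pi_{U_\Omega}h\|^2\le2\langle h,(\mathrm{Id}-\Pi)h\rangle\le4\mathcal E(h).
$$
By (6), the total squared error on these cells is $O(\alpha)$.

*Other cells of positive level.* Let $\mathbb E_\Omega$ denote expectation under $\mu$ conditioned on $\Omega$, and put $k:=\sqrt{n_\Omega/\alpha}$. The matrix $\mathbb E_\Omega[vv^\top]$ has trace $1$, so at most $k$ of its eigenvalues exceed $1/k$. Let $U_\Omega$ be spanned by the functions $\mathbb 1_\Omega\,(Y\cdot e)$, for the corresponding eigenvectors $e$. These cells cost at most $\sum n_\Omega/\alpha\le d/\alpha^2$ in total.

On $\Omega$, let $u$ be the projection of $v$ onto the remaining eigenvectors. Then $|u|\le1$, and $\mathbb E_\Omega(u\cdot c)^2\le1/k$ for every vector $c$ with $|c|\le1$. The squared error on $\Omega$ is at most $\mu(\Omega)\mathbb E_\Omega|u|^2$. We will bound it through the fourth tensor power of $u$.

Consider the reversible chain on $\Omega$ that moves from $x$ to $y\ne x$ with probability $q(x,y)/\mu(x)$, and otherwise stays put. By (5), Lemma 13 applies to it with $\xi=n_\Omega^{1/4}$. Let $u'$ be the componentwise projection of $u$ onto the eigenspace in that lemma, and let $\tilde u:=u'/\max(1,|u'|)$. Since $|u-\tilde u|\le|u-u'|$, (4) gives
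$$
\sum_\Omega\mu(\Omega)\,\mathbb E_\Omega|u-\tilde u|^2\le16\delta/\beta^2=16\alpha. \tag{7}
$$
For each fixed $y$, apply Lemma 13 to $x\mapsto u'(x)\cdot\tilde u(y)$, whose second moment is at most $1/k$. For independent $x,y$ this gives
$$
\mathbb E_\Omega\big(\tilde u(x)\cdot\tilde u(y)\big)^8\le2(3\xi/k)^4=162\,\alpha^2/n_\Omega .
$$

Set $Z_\Omega:=g\mathbb 1_\Omega u^{\otimes4}$ and $\tilde Z_\Omega:=g\mathbb 1_\Omega\tilde u^{\otimes4}$. Let $\Gamma$ be the operator on $L^2(\rho)$ with kernel $\tilde Z_\Omega(x)\cdot\tilde Z_\Omega(y)$. By the last display, its Hilbert–Schmidt norm is at most $13\alpha\mu(\Omega)/\sqrt{n_\Omega}$. Also $\|\Pi_\Omega\|_{\mathrm{HS}}^2\le d_\Omega\le n_\Omega$. Hence
$$
\|\Pi\tilde Z_\Omega\|^2=\operatorname{Tr}(\Pi_\Omega\Gamma)\le13\alpha\,\mu(\Omega). \tag{8}
$$
By (3),
$$
\mu(\Omega)\,\mathbb E_\Omega|u|^8=\|Z_\Omega\|^2\le2\|\Pi\tilde Z_\Omega\|^2+2\|Z_\Omega-\tilde Z_\Omega\|^2+2\mathcal E(Z_\Omega).
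$$
The map $u\mapsto u^{\otimes4}$ is $4$-Lipschitz on the unit ball. So by (8), (7) and (6), the right-hand side sums to $O(\alpha)$ over these cells. Hölder's inequality then gives $\sum_\Omega\mu(\Omega)\mathbb E_\Omega|u|^2=O(\alpha^{1/4})$.

Adding up the three kinds of cells proves both bounds. ∎

**Proof of Theorem 5.** Put $a:=\varepsilon^2/36$. Choose $\alpha$ with $C_0\alpha^{1/4}=a$, and let $\delta=\alpha^3/L^2$. Let $V$ be spanned by the eigenfunctions of $\mathrm{Id}-H$ with eigenvalue at most $\delta$, so that $\dim V\le d$.

For each block space $U$ within the cost bound of Lemma 14, let $M_U$ be the compression of $\mathrm{Id}-\Pi_U$ to $V$. These operators form a compact set, and $0\preceq M_U\preceq\mathrm{Id}$.

A positive semidefinite operator $\Sigma$ on $V$ with trace $1$ can be written $\sum_iY_i\otimes Y_i$ with $Y_i\in V$. Then $Y=(Y_i)$ satisfies the hypotheses of Lemma 14, so $\operatorname{Tr}(\Sigma M_U)\le a$ for some $U$. By the minimax theorem, there is a random $U$ with $\mathbb EM_U\preceq a\,\mathrm{Id}$.

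We now sample as in [AW02]. Draw $k:=\lceil\ln(2d)/a\rceil$ independent copies $U_1,\dots,U_k$. Since $e^{M_U}\preceq\mathrm{Id}+2M_U$, the Golden–Thompson inequality gives
$$
\mathbb E\operatorname{Tr}\exp\Big(\sum_iM_{U_i}\Big)\le d(1+2a)^k .
$$
So for some outcome, $\frac1k\sum_iM_{U_i}\preceq3a\,\mathrm{Id}$. Let $W$ be spanned by the squares of the elements of these $U_i$. It has the required dimension.

Let $\|f\|=1$ and $\mathcal E(f)\le a\delta$. Then $\|f-\Pi_Vf\|\le\sqrt a$, and $\Pi_Vf$ is within $\sqrt{3a}$ of some $U_i$. So $h:=\Pi_{U_i}f$ satisfies $\|f-h\|\le3\sqrt a$. Finally, $h^2\in W$ and
$$
\|f^2-h^2\|_{L^1}\le\|f-h\|\,\|f+h\|\le6\sqrt a=\varepsilon.\qquad∎
$$

**Proof of Theorem 4.** Take $R$ as in Definition 2, and let $H:=R^*R$. This is a Markov operator, and by (2) it satisfies the hypotheses of Theorem 5. Use a basis of $W$ as features. For each attainable code $z$, let $\hat r_z\in[-1,1]^S$ be any reward with that code.

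Let $\kappa_S(\pi)\le3/T$, and let $f$ be as in Lemma 12. By part 1 of that lemma, $\|Rf\|\ge\langle f,Rf\rangle\ge e^{-3\tau/T}$. Hence $\mathcal E(f)=1-\|Rf\|^2\le6e^2\sigma_d/T$.

So for $T\ge C_\varepsilon L^2\sigma_d$, the density $f^2$ is within $\varepsilon$ of $W$ in $L^1$. For $r\in[-1,1]^S$, the function $r-\hat r_{z(r)}$ is orthogonal to $W$ and bounded by $2$. Its mean under $\mu_\pi$ is therefore at most $2\varepsilon$ in absolute value. Apply Lemma 11, note that $T\ge C_\varepsilon/2$, and rescale $\varepsilon$. ∎

**Proof of Corollary 6.** By convexity of the divergence, every policy has $\kappa_S(\pi)\le\kappa_0$. So the bounds on $|\mathbb E_{\mu_\pi}[r-\hat r_z]|$ in the two proofs above hold for all policies, with $T=3/\kappa_0$. Take $\pi_z$ to be $\varepsilon$-optimal for $\hat r_z$ without regularization. ∎

### 6.3 The lower bound

**Proof of Theorem 8.** Let $t:=\lceil16(\ell+1)T\rceil\le17(\ell+1)T$ and $\theta:=3t/\sigma_{2d+2}\le1/256$. Let $(X_i)$ be the stationary reference chain. Put $c_0=c_t=\frac12$, and $c_i=1$ for $0<i<t$. Define the quadratic forms
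$$
D_i(f):=\mathbb E|f(X_i)-f(X_0)|^2,\qquad D:=D_t+\frac1t\sum_{i=0}^tc_iD_i .
$$
For real $f$ we have $D_i(f)=2\langle f,(\mathrm{Id}-P^i)f\rangle\le2i\|f\|\|\Delta f\|$. Hence $D(f)\le\theta\|f\|^2$ on a space of dimension $2d+3$, constants included.

*Step 1: even slow functions.* We claim that $D(f)\le4\theta\|f\|^2$ on some space $V$ of dimension $d+2$, which in case (M) consists of even functions, meaning $f(\bar s)=f(s)$. Only case (M) needs proof.

Write $Jf(s):=f(\bar s)$. Then $P^*=JPJ$, so $D$ is $J$-invariant and has an eigenbasis of even and odd functions. Let $E$ be spanned by the even eigenfunctions with eigenvalue at most $4\theta$. Suppose that $\dim E\le d+1$. Then $D(f)\le\theta\|f\|^2$ on a space $O$ of odd functions of dimension $d+2$.

On the unit sphere of $O\otimes\mathbb C$, consider the continuous map
$$
f\longmapsto\Pi_E\big(f^2/|f|\big)\in E\otimes\mathbb C,
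$$
with the convention $0^2/|0|=0$. Multiplying $f$ by $e^{2\pi i/3}$ multiplies its image by $e^{4\pi i/3}$. By Dold's theorem [Dol83], there is no equivariant map from a sphere to a sphere of lower dimension when $\mathbb Z/3$ acts freely on both. So our map vanishes at some $f$.

The function $g:=f^2/|f|$ is even, has norm $1$, and is orthogonal to $E$. Thus $D(g)>4\theta$. But $z\mapsto z^2/|z|$ is $2$-Lipschitz on $\mathbb C$, so $D(g)\le4D(f)\le4\theta$. This contradiction proves the claim.

*Step 2: two opposite rewards with the same code.* For $f$ in the unit sphere of $V$, set $r_f:=\mathrm{clip}(2f)$. The map
$$
f\longmapsto\big(\Phi(r_f)-\Phi(-r_f),\ \mathbb E_\rho r_f\big)\in\mathbb R^{d+1}
$$
is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $f$. Write $r:=r_f$.

The method plays the same policy $\pi$ for $r$ and $-r$, and $G^\pi_r+G^\pi_{-r}\le0$. Also $G^\star_{\pm r}\ge G^{\pi_0}_{\pm r}=0$. So the regret is at least $\frac12\max(G_r^\star,G_{-r}^\star)$.

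Put $u_\pm:=(\pm f-\frac12)_+$. Then $\|u_+\|^2+\|u_-\|^2\ge\frac14$ and $D(u_+)+D(u_-)\le D(f)\le4\theta$. After changing the sign of $f$ if needed and normalizing, we obtain $u\ge0$ with
$$
\|u\|=1,\qquad D(u)\le16\theta,\qquad r=1\text{ on }\{u>0\}.
$$
It remains to show that $G_r^\star\ge1/2$.

*Step 3: a policy for $r$.* Let $M(s,s'):=e^{r(s)/2T}P(s,s')e^{r(s')/2T}$. Let $\lambda\le e^{1/T}$ be its Perron eigenvalue, with eigenfunction $h>0$. Writing $s'$ for the successor of $(s,a)$, define
$$
\pi(a|s):=\pi_0(a|s)\,e^{(r(s)+r(s'))/2T}\,\frac{h(s')}{\lambda h(s)} .
$$
By stationarity, $\kappa(\pi)=\mathbb E_{\mu_\pi}[r]/T-\ln\lambda$. Thus $G_r^\pi=T\ln\lambda$.

Put $\tilde M:=M/\lambda$. We claim that $\|\tilde M^t\|\le e^{4\ell}$. Since $T\ge1$, we have $\tilde M\ge e^{-2}P$ entrywise. From $h=\tilde M^jh$ we get $h(s)\ge e^{-3\ell}h(s')$. This holds for $s'=\bar s$ in case (M), and for all $s'$ in case (D).

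- In case (M), $r$ is even, so $\tilde M^*=J\tilde MJ$ fixes $Jh$. Hence $\tilde M^th=h$ and $(\tilde M^*)^th\le e^{3\ell}Jh\le e^{6\ell}h$. The Schur test gives $\|\tilde M^t\|\le e^{3\ell}$.
- In case (D), $\tilde M^t\mathbb 1\le e^{3\ell}$. Stationarity gives $\min\rho\ge e^{-\ell}/(\ell+1)\ge e^{-2\ell}$. Hence $\|\tilde M^tg\|\le e^{3\ell}\|g\|_\infty\le e^{4\ell}\|g\|$.

Therefore
$$
e^{4\ell}\lambda^t\ge\langle u,M^tu\rangle=\mathbb E\Big[u(X_0)u(X_t)\exp\Big(\frac1T\sum_ic_i\,r(X_i)\Big)\Big].
$$
The weight $u(X_0)u(X_t)$ has mean $1-D_t(u)/2\ge1/2$. Moreover,
$$
\mathbb E\big[u(X_0)u(X_t)\mathbb 1_{u(X_i)=0}\big]\le\mathbb E\big[|u(X_0)-u(X_i)|\,|u(X_t)-u(X_i)|\big]\le\tfrac12\big(D_i(u)+D_{t-i}(u)\big).
$$
Summed against $c_i$, the right-hand side is at most $16\theta t$. Now use $r\ge1-2\cdot\mathbb 1_{u=0}$ and Jensen's inequality for the normalized weight:
$$
\ln\langle u,M^tu\rangle\ge-\ln2+\frac tT(1-64\theta).
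$$
Hence $T\ln\lambda\ge1-64\theta-T(4\ell+1)/t\ge\frac12$. ∎

**Proof of Corollary 9.** The lower bound restates Theorem 8. For the upper bound, apply Theorem 4 with $2^{-L}\le\eta/2$ and $d=1+N(T/C)$, so that $\sigma_d<T/C$. ∎

### 6.4 The running track

**Proof of Proposition 10.** The distribution $\rho$ is uniform, and all the operators involved commute with translations of $x$. At frequency $\omega=2\pi k/n$, with $|k|\le n/2$, the operator $P$ acts on the velocity by
$$
\begin{pmatrix}(1-p)b&p\\p&(1-p)\bar b\end{pmatrix},\qquad b:=\frac{e^{i\omega}+e^{2i\omega}}2 .
$$
From $1-b=(1-e^{i\omega})(1+e^{i\omega}/2)$ we obtain, for $k\ne0$,
$$
|1-b|\ge\frac{2|k|}n,\qquad2\operatorname{Re}\frac1{1-b}=1+\frac1{5+4\cos\omega}. \tag{9}
$$
The corresponding block $\Delta_\omega$ of $\Delta$ is within $2p\le1/n$ of $\mathrm{diag}(1-b,1-\bar b)$. So $\|\Delta_\omega^{-1}\|\le n/|k|$ for $k\neq0$. Frequency $0$ contributes a single relaxation time, $1/(2p)$. Hence $\sigma_d\le4n/(d-1)$ for $2\le d\le n$.

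Both claims about weighted FB features now follow from Theorem 3. For part 2, take $d=2$ and $\varepsilon=1/n$.

*Part 1.* The advantage kernel is the quadratic form $\|\mathcal Ar\|^2$, where $\mathcal Ar$ is the advantage function of $\pi_0$ for the centered reward $r$. Let $\bar r$ be the average of $r$ over actions under $\pi_0$, and let $V:=\Delta^{-1}\bar r$. Then
$$
\mathcal Ar=(r-\bar r)+\mathcal C\bar r,\qquad(\mathcal C\bar r)(s,a):=V(s')-PV(s).
$$
We have $\|\mathcal C\bar r\|^2=\|V\|^2-\|PV\|^2=2\langle V,\bar r\rangle-\|\bar r\|^2$. Therefore $\mathrm{Id}+\mathcal C^*\mathcal C=\Delta^{-1}+(\Delta^{-1})^*$. Also $\mathcal A\mathcal A^*=\mathrm{Id}+\mathcal C\mathcal C^*$ on functions whose average over actions is zero.

So at each frequency, the eigenvalues of $\mathcal A^*\mathcal A$ above $1$ are those of $\Delta_\omega^{-1}+(\Delta_\omega^{-1})^*$. By (9), for $k\ne0$ there are two of them, and both are
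$$
1+\frac1{5+4\cos\omega}+O(pn^2).
$$
The frequencies with $\cos\omega\le\frac12$ supply more than $n$ eigenvalues that are at least $\frac87-o(1)$. At $k=\pm1$, all eigenvalues are at most $\frac{10}9+o(1)$. Hence $r:=\cos(2\pi x/n)$ is orthogonal to the top $n$ eigenfunctions, and $r$ and $-r$ have the same code.

Represent $x$ in $(-n/2,n/2]$. Consider the policy that turns when $vx>n/8$, and otherwise walks or runs with equal probabilities. It eventually stays in $|x|\le n/8+2$, and it turns at most once every $n/8$ steps. Its regularized return is at least
$$
\cos\frac\pi4-o(1)-T\Big(2p+\frac8n\ln\frac1p\Big)>\frac12 .
$$
As in Step 2 of the previous proof, the regret is at least $1/4$.

*Part 2.* At frequency $\omega$, the operator $(\Delta+\Delta^*)/2$ has eigenvalue $(1-p)(1-\operatorname{Re}b)\le5\pi^2k^2/n^2$ on functions that do not depend on $v$. On functions odd in $v$, its eigenvalues are at least $2p$.

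The first quantity is below $2p$ for $|k|\le n^{1/4}/5$. So the first $\lfloor n^{1/4}/3\rfloor$ eigenfunctions do not depend on $v$, and the rewards $v$ and $-v$ have the same code.

For either reward, an agent that faces the rewarded direction and never turns again earns at least $1-2pT=1-o(1)$. The returns of any single policy on the two rewards sum to at most $0$. So the regret is at least $1-o(1)$. ∎
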